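# WEIGHTED LOGARITHMIC BARRIERS FOR RIEMANNIAN CONVEX PROGRAMS WITH MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Introduction.** Consider a convex program with $m$ constraints and a bounded feasible set on a complete Riemannian manifold of dimension $n$. Udrişte [12] gave the bound $O(k\sqrt m\ln(m\mu_0/\epsilon))$ for the number of Newton steps, assuming that the logarithmic barrier function is $k$-self-concordant and that the start is near the central path. Hirai, Nieuwboer and Walter [6] defined self-concordance so as to account for the asymmetry of the third covariant derivative, and proved a bound of the same order. We use their definition. We know of no path-following method on general manifolds with a better dependence on $m$.

We lower the factor $k\sqrt m$, with no assumption on the curvature, by giving the constraints weights that depend on the current point. The objective must satisfy a compatibility condition, stated in §2. The number of Newton steps is then a logarithm times one of the following factors.

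- **I.** If the logarithmic barrier of each constraint is $k$-self-concordant on the feasible set and $m\ge n$, the factor is $k\sqrt m\,(n/m)^{1/(32k^2+2)}$.
- **II.** If these barriers are $k$-self-concordant and the constraint functions span a known linear space of dimension $r$, it is $k\sqrt r\,\ln^{5/2}(em/r)$.
- **III.** If all the functions are $\beta$-compatible with one self-concordant barrier of parameter $\vartheta$ and $m\ge n$, it is $(1+\beta)\sqrt{(1+\vartheta)n}\,\ln^{9/2}(em/n)$.

These hypotheses concern each constraint, whereas [12] makes a hypothesis only on the sum of the barriers. Under that weaker hypothesis we keep the factor $k\sqrt m$. In all four cases the algorithm starts from an arbitrary interior point, whose quality enters only the logarithm. This addresses the question of efficient initialization raised in [6].

§**1** analyses a damped Newton step for a 1-form which need not be closed.

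§**2** constructs the weights and studies the weighted central path.

§**3** states the algorithm and counts its iterations. The main result is Theorem 3.3.

In Euclidean space, bounds below $\sqrt m$ go back to Vaidya's volumetric barrier [13]. Anstreicher [1] obtained $(mn)^{1/4}$ for convex quadratic constraints. Lee and Sidford [7] obtained $\sqrt n$, up to logarithms, for linear programs, and Song and Zhang [11] did so for semidefinite programs. Our weights are a regularized block form of those of Lewis [8]. The idea of using them in path-following, and of bounding their feedback on centrality, comes from [7]. The minimization over a matrix and its convexity along exponential curves are used in [11]. Related fixed-point iterations appear in [3], [10]. Our first stage imitates the auxiliary path of [9], with a parallel translated covector in place of a linear function.

## 1. Newton method for 1-forms that need not be closed

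Let $(M,g)$ be a complete Riemannian manifold with Levi-Civita connection $\nabla$. For a positive semidefinite form $A$ we write $\|u\|_A=A(u,u)^{1/2}$. If $A$ is definite, the same symbol denotes the dual norm of a covector.

Let $F^0\subset M$ be open, and let $\Phi$ be a $C^1$ function on $F^0$ which tends to $+\infty$ at every boundary point. Let $H$ be a $C^1$ metric on $F^0$ for which $\|d\Phi\|_H$ is bounded, and let $\omega$ be a $C^1$ 1-form. Suppose that, for constants $\kappa>0$ and $L\ge1$,

$$|(\nabla_uH)(v,v)|\le\kappa\|u\|_H\|v\|_H^2,\tag{1}$$

and that at each point

$$(\nabla_u\omega)(v)=K(u,v)+E(u,v),\qquad H\preceq K\preceq LH,\qquad |E(u,v)|\le\tfrac12\|u\|_H\|v\|_H,\tag{2}$$

where $K$ and $E$ are bilinear and $K$ is symmetric. Put $\rho=1/(100\kappa)$. Along a geodesic we identify tangent spaces by parallel translation.

**1.1. Lemma.** *If $x\in F^0$ and $\kappa\|X\|_H\le1$, then $\gamma(\tau)=\exp_x(\tau X)$ lies in $F^0$ for $0\le\tau\le1$, and*

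$$e^{-2\kappa\|X\|_H}H(x)\preceq H(\gamma(\tau))\preceq e^{2\kappa\|X\|_H}H(x).$$

**Proof.** Let $X\ne0$ and $s=\|\dot\gamma\|_H$. While $\gamma$ stays in $F^0$, condition (1) gives

$$|(1/s)'|\le\kappa/2.\tag{3}$$

Hence $s\le2\|X\|_H$. So $\Phi\circ\gamma$ is bounded and $\gamma$ cannot reach the boundary. For a parallel field $v\ne0$, (1) gives $|(\ln H(v,v))'|\le\kappa s$, and we integrate. ∎

**1.2. Theorem.** *Let $x\in F^0$, $\zeta\in T_x^*M$ and $N\in T_xM$ satisfy*

$$\|\omega_x-\zeta\|_H\le\rho,\qquad \|N+H^{-1}(\omega_x-\zeta)\|_H\le\frac{\rho}{20L}.$$

*Let $x_+=\exp_x(N/(2L))$, and let $\zeta_+$ be the parallel translate of $\zeta$ along this step. Then $x_+\in F^0$ and*

$$\|\omega_{x_+}-\zeta_+\|_{H(x_+)}\le\Big(1-\frac1{8L}\Big)\rho .$$

**Proof.** Put $\eta=1/(2L)$ and $\xi=\omega_x-\zeta$, and use a parallel frame with $H(x)=I$. Since $\|N\|\le1.05\rho$, Lemma 1.1 applies, and along the step $H$ stays between $e^{-0.021\eta}I$ and $e^{0.021\eta}I$. At each point of the step we therefore have

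$$\|I-\eta K\|\le1-0.989\eta,\qquad\|E\|\le0.506,\qquad\|K+E\|\le1.52L.$$

Regard $K$ and $E$ as maps from vectors to covectors. Then $\omega_{x_+}-\zeta_+$ is the mean over the step of

$$\xi+\eta(K+E)N=(I-\eta K)\xi-\eta E\xi+\eta(K+E)(N+\xi).$$

The norm of this covector is at most $(1-0.989\eta+0.506\eta+0.076\eta)\rho\le(1-0.4\eta)\rho$. Passing to the norm at $x_+$ costs a factor at most $e^{0.011\eta}$. Finally, $(1-0.4\eta)e^{0.011\eta}\le1-\eta/4$. ∎

## 2. The weighted central path of a convex program

We study the program

$$\max f_0(x)\quad\text{subject to}\quad f_\alpha(x)\le0,\quad\alpha=1,\dots,m,\tag{P}$$

and put $f=-f_0$ and $\phi_\alpha=-\ln(-f_\alpha)$. The variable may also be confined to the domain of a further barrier $b$; otherwise $b=0$. We assume the following about the open, nonempty, strictly feasible set $F^0$.

1) Any two points of $F^0$ are joined by a geodesic in $F^0$, and every geodesic segment in $F^0$ has length at most $\Delta<\infty$. On a Hadamard manifold, $\Delta$ is simply a bound for the diameter.

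2) The functions $f,f_\alpha,b$ are convex and $C^3$ on $F^0$, with $f_\alpha<0$ and $db\otimes db\preceq\vartheta\operatorname{Hess}b$. Also $\sup f-\inf f\le V$, where $0<V<\infty$. We take $\vartheta=0$ when $b=0$.

3) The function $\Phi=b+\sum\phi_\alpha$ has a positive definite Hessian and tends to $+\infty$ at every boundary point of $F^0$.

For a convex function $\psi$, write $\|u\|_\psi=\|u\|_{\operatorname{Hess}\psi}$ and $\nabla^3\psi(u,v,v)=(\nabla_u\operatorname{Hess}\psi)(v,v)$. Following [6], up to normalization, we call $\psi$ *$k$-self-concordant* if

$$|\nabla^3\psi(u,v,v)|\le2k\|u\|_\psi\|v\|_\psi^2,$$

and *$\beta$-compatible* with a field of seminorms $|\cdot|$ if

$$|\nabla^3\psi(u,v,v)|\le\beta\big(|u|\,\|v\|_\psi^2+|v|\,\|u\|_\psi\|v\|_\psi\big).$$

A function with parallel Hessian, such as the affine objective of an epigraph formulation, is $0$-compatible with every seminorm. Our three hypotheses are as follows.

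**(I)** We have $b=0$, $m\ge n$ and $k\ge1$. Every $\phi_\alpha$ is $k$-self-concordant on $F^0$, and $f$ is $k$-compatible with $\max_\alpha\|\cdot\|_{\phi_\alpha}$.

**(II)** Hypothesis (I) holds, except possibly for $m\ge n$. The functions $f_1,\dots,f_m$ span a space of dimension $r$, and their coordinates in a basis of that space are given.

**(III)** We have $m\ge n$, the function $b$ is $1$-self-concordant, and $f,f_1,\dots,f_m$ are $\beta$-compatible with $\|\cdot\|_b$. In this case we put $k=(1+\beta)\sqrt{1+\vartheta}$.

We use the notation

$$a_\alpha=d\phi_\alpha,\qquad Q_\alpha=\frac{\operatorname{Hess}f_\alpha}{-f_\alpha},\qquad H_\alpha=\nabla a_\alpha=a_\alpha\otimes a_\alpha+Q_\alpha,\qquad\|u\|_\alpha=\|u\|_{H_\alpha}.$$

Given a constant $c\ge1$ and $C^1$ functions $w_\alpha\ge1$ on $F^0$, define for $t\ge0$

$$\omega^t=t\,df+c\,db+\sum w_\alpha a_\alpha,\qquad H^t=t\operatorname{Hess}f+c\operatorname{Hess}b+\sum w_\alpha H_\alpha .$$

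The zeros of the forms $\omega^t$ make up the *weighted central path*, and $1/t$ plays the role of the barrier parameter $\mu$ of [5], [12]. The forms $\omega^t$ need not be closed, because

$$(\nabla_u\omega^t)(v)=H^t(u,v)+\sum dw_\alpha(u)\,a_\alpha(v).\tag{4}$$

**2.1. Definition.** The weights are *admissible with constants* $(\nu,\kappa,L)$, where $\kappa^2\nu\ge1$, if $c\vartheta+\sum w_\alpha\le\nu$, every $H^t$ satisfies (1), and the pair $(\omega^0,H^0)$ satisfies (2).

In this case (4) shows that every pair $(\omega^t,H^t)$ satisfies (2). The Cauchy–Schwarz inequality gives $\|\omega^0\|_{H^0}\le\sqrt\nu$ and $\|d\Phi\|_{H^t}\le\sqrt{\vartheta+m}$. So §1 applies for every $t\ge0$.

**2.2. Theorem.** *For admissible weights,*

$$\|df\|_{H^0}\le\kappa V,\qquad\|\zeta\|_{H^0}\le\kappa\Delta\|\zeta\|_g\quad\text{for every covector }\zeta.\tag{5}$$

*If $t>0$ and $\|\omega^t_x\|_{H^t}\le\rho$, then $f(x)-\inf f\le4\nu/t$.*

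**Proof.** Let $\|X\|_{H^0}=1/\kappa$. By Lemma 1.1 the geodesic with initial velocity $X$ stays in $F^0$ for unit time. Hence $\|X\|_g\le\Delta$, and convexity gives $df(X)\le V$. This proves (5).

Let $\gamma:[0,1]\to F^0$ be a geodesic from $x$ to another point $y$. Put

$$s=\|\dot\gamma\|_{H^t},\qquad\psi=\omega^t(\dot\gamma),\qquad\psi_0=\omega^0(\dot\gamma).$$

By (2), $\psi'\ge s^2/2$ and $\psi_0'\ge\psi_0^2/(2\nu)$. The first inequality gives $\psi\ge-\rho s(0)$. Integrating the second from any point where $\psi_0>0$ gives $\psi_0(\tau)\le2\nu/(1-\tau)$. Moreover

$$t\,(f(x)-f(y))=\int_0^1(\psi_0-\psi)\,d\tau,$$

and the integrand is nonincreasing because $f$ is convex.

If $\kappa s(0)\le1$, the integral is at most $2\nu+\rho/\kappa\le3\nu$. Otherwise let $\tau_0=1/(2\kappa s(0))<1/2$. By (3), $s\ge0.8\,s(0)$ on $[0,\tau_0]$, so $\psi(\tau_0)\ge s(0)(0.16/\kappa-\rho)\ge0$. Splitting the integral at $\tau_0$, we bound it by

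$$2\nu\ln2+\frac{\rho}{2\kappa}+(1-\tau_0)\psi_0(\tau_0)\le4\nu.\qquad∎$$

The weights come from three lemmas on matrices. Let $A_i$ be finitely many positive semidefinite $d\times d$ matrices with positive definite sum, where $d\le m$. Fix $p>0$, and put

$$\lambda=\frac md,\qquad p_-=\min(1,p),\qquad p_+=\max(1,p),\qquad S=\Big(\frac p\lambda\Big)^{p/(1+p)},$$

$$\sigma(\ell)=(1+\ell)^p-1,\qquad h(\ell)=\frac{\sigma(\ell)}\ell,\qquad\pi(\ell)=\frac{\ell\sigma'(\ell)}{\sigma(\ell)}.$$

The function $h$ is positive and smooth for $\ell>-1$. For $\ell>0$,

$$p_-\le\pi\le p_+,\qquad\sigma\pi\le p(1+\sigma),\qquad h\le p(1+\sigma).\tag{6}$$

These inequalities follow from the identity $\ell\sigma'=p\,(1+\sigma-(1+\ell)^{p-1})$, from the convexity or concavity of $\sigma$, and from the mean value theorem.

For $G\succ0$ we write $\ell_i=\operatorname{tr}(GA_i)$, $\sigma_i=\sigma(\ell_i)$ and $\pi_i=\pi(\ell_i)$. The matrix $P_i=G^{1/2}A_iG^{1/2}/\ell_i$ has trace one. Indices with $A_i=0$ contribute nothing, and we omit them wherever we divide by $\ell_i$.

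**2.3. Lemma.** *There is exactly one $G\succ0$ with*

$$\sum h(\ell_i)A_i=\lambda G^{-1}.\tag{7}$$

*For this $G$,*

$$\sum\sigma_i=m,\qquad A_i\preceq S\sum_j(1+\sigma_j)A_j.\tag{8}$$

*For $0<\delta<1$, a matrix between $e^{-\delta}G$ and $e^\delta G$ can be found in $O\big(\frac{p_+}{p_-}\ln\frac{2m}{p_-\delta}\big)$ rounds. Each round computes the traces $\ell_i$, one weighted sum of the $A_i$, and a bounded number of products and powers of $d\times d$ matrices.*

**Proof.** Let $\Theta(\ell)=\int_0^\ell h$. For any $G\succ0$ define

$$J(G)=\sum\Theta(\ell_i)-\lambda\ln\det G,\qquad Z=\lambda^{-1}\sum\sigma_iP_i\succ0.$$

Equation (7) says that $Z=I$. For every real $y$, (6) gives

$$\sigma(\ell)\frac{e^{p_-y}-1}{p_-}\le\Theta(\ell e^y)-\Theta(\ell)=\int_0^y\sigma(\ell e^\tau)\,d\tau\le\sigma(\ell)\frac{e^{p_+y}-1}{p_+}.$$

Replacing $G$ by $G^{1/2}e^YG^{1/2}$, with $Y$ symmetric, multiplies $\ell_i$ by $\operatorname{tr}(P_ie^Y)$. Jensen's inequality for the powers $p_-$ and $p_+$ therefore yields

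$$U_{p_-}(Y)\le J(G^{1/2}e^YG^{1/2})-J(G)\le U_{p_+}(Y),\qquad U_s(Y)=\frac\lambda s\operatorname{tr}\big(Z(e^{sY}-I)-sY\big).\tag{9}$$

The function $U_s$ tends to infinity with $Y$. Its unique minimizer is given by $e^{sY}=Z^{-1}$, and its minimum is $-\frac\lambda s\operatorname{tr}(Z-I-\ln Z)$. Thus $J$ attains its minimum. The upper bound in (9) forces $Z=I$ there. The lower bound shows that any $G$ with $Z=I$ is the strict global minimizer. This proves existence and uniqueness.

Taking the trace of $Z=I$ gives $\sum\sigma_i=m$. Let $W=\sum(1+\sigma_j)A_j$. By (6) and (7), $A_i\preceq\ell_iG^{-1}\preceq(p\ell_i/\lambda)W$. Also $A_i\preceq\ell_i^{-p}W$. The smaller of these two factors is at most $S$, which proves (8).

By (9), the update $G\mapsto G^{1/2}Z^{-1/p_+}G^{1/2}$ multiplies $J-\min J$ by at most $1-p_-/p_+$. Start from $(dp_+\sum A_i)^{-1}$. There $\ell_i\le1/p_+$, so $p/2\le h(\ell_i)\le ep$, and the eigenvalues of $Z$ lie in $[p_-/(2m),\,ep_-/m]$. The initial gap is thus at most $\frac m{p_-}\big(e+\ln\frac{2m}{p_-}\big)$. Finally, (9) applied at the minimizer $G$ shows that the gap at $G^{1/2}e^YG^{1/2}$ is at least $\frac13\min(p_-\|Y\|,1)^2$. The number of rounds follows. ∎

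From now on $G$ is the solution of (7). The numbers $\ell_i$ do not depend on the basis in which the forms $A_i$ are written.

**2.4. Lemma.** *The matrix $G$ is a smooth function of the $A_i$. Choose a basis with $G=I$, and consider a first-order variation with $-e_iA_i\preceq\dot A_i\preceq e_iA_i$. Then $Y=\dot G$ and $y_i=\dot\ell_i/\ell_i$ satisfy $|y_i|\le\|Y\|+e_i$ and*

$$p_-\lambda\operatorname{tr}Y^2+\sum\sigma_i\pi_iy_i^2\le p_+\sum\sigma_ie_i^2.\tag{10}$$

**Proof.** Let $Y$ be any solution of the linearization of (7), namely

$$\lambda Y+\sum\sigma_i\big((\pi_i-1)y_iP_i+\dot A_i/\ell_i\big)=0.$$

Write $\dot A_i/\ell_i=P_i^{1/2}\Xi_iP_i^{1/2}$, with $\Xi_i$ symmetric and $\|\Xi_i\|\le e_i$. Put

$$\xi_i=\operatorname{tr}(P_i\Xi_i),\qquad\bar Y_i=\operatorname{tr}(P_iY),\qquad v_i=\operatorname{tr}\big(P_i(Y-\bar Y_iI)^2\big),$$

$$c_i=\operatorname{tr}\big(P_i^{1/2}(\Xi_i-\xi_iI)P_i^{1/2}(Y-\bar Y_iI)\big).$$

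Then $y_i=\bar Y_i+\xi_i$, which gives the first bound. Since $\sum\sigma_iP_i=\lambda I$, we have $\lambda\operatorname{tr}Y^2=\sum\sigma_i(v_i+\bar Y_i^2)$. Multiplying the linearized equation by $Y$ and taking the trace, we obtain

$$\sum\sigma_i\,(v_i+c_i+\pi_iy_i\bar Y_i)=0.$$

By Cauchy–Schwarz, $c_i^2\le(e_i^2-\xi_i^2)v_i$, so $2(v_i+c_i)\ge v_i-(e_i^2-\xi_i^2)$. Also $2y_i\bar Y_i=y_i^2+\bar Y_i^2-\xi_i^2$. Hence

$$\sum\sigma_i(v_i+\pi_i\bar Y_i^2+\pi_iy_i^2)\le\sum\sigma_i(e_i^2-\xi_i^2+\pi_i\xi_i^2),$$

and (10) follows from (6).

If all $\dot A_i$ vanish, (10) gives $Y=0$. So the implicit function theorem applies to (7), and it extends $G$ smoothly to all nearby symmetric data. ∎

When $p$ is large the weights react strongly to the point. The next lemma separates a part of this reaction which is symmetric and has a favourable sign.

**2.5. Lemma.** *Let $p\ge1$, and let $A_i=A_i^0+A_i^1+A_i^2$ with positive semidefinite terms. For the indices $\alpha=1,\dots,m$ put*

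$$D_\alpha=A_\alpha^1+2A_\alpha^2,\qquad w_\alpha=1+h(\ell_\alpha)\operatorname{tr}(GD_\alpha),\tag{11}$$

*and suppose that $1+\sigma_\alpha\le2w_\alpha$. Consider a variation*

$$\dot A_i^j=jz_iA_i^j+E_i^j,\qquad\sum_{j=0}^2|E_i^j(v,v)|\le e_iA_i(v,v),$$

*with $z_i=0$ for $i>m$. Then $\dot w=\mathsf Mz+\varepsilon$, where the symmetric matrix $\mathsf M$ does not depend on the variation, and*

$$0\preceq\mathsf M\preceq24p\operatorname{diag}(w),\qquad\sum\frac{\varepsilon_\alpha^2}{w_\alpha}\le72p^2\sum\sigma_ie_i^2.\tag{12}$$

*Moreover, with $\bar e_i=e_i+2|z_i|$,*

$$\frac{|\dot w_\alpha|}{w_\alpha}\le4p\Big(\bar e_\alpha+\Big(\frac p\lambda\sum\sigma_i\bar e_i^{\,2}\Big)^{1/2}\Big).\tag{13}$$

**Proof.** Take $G=I$. The whole variation satisfies $\sum_j|\dot A_i^j(v,v)|\le\bar e_iA_i(v,v)$. Differentiating (11) gives

$$\dot w_\alpha=\frac{\sigma_\alpha}{\ell_\alpha}\big((\pi_\alpha-1)y_\alpha\operatorname{tr}D_\alpha+\operatorname{tr}(YD_\alpha)+\operatorname{tr}\dot D_\alpha\big).$$

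Since $0\preceq D_\alpha\preceq2A_\alpha$, it follows that

$$|\dot w_\alpha|\le2\sigma_\alpha\Big((\pi_\alpha-1)|y_\alpha|+\sqrt{\operatorname{tr}(P_\alpha Y^2)}+\bar e_\alpha\Big).$$

The right side is at most $4pw_\alpha(\|Y\|+\bar e_\alpha)$, so (10) gives (13).

Let $\Sigma=\sum\sigma_i\bar e_i^{\,2}$. By (10), each of the three terms in the parenthesis has a $\sigma$-weighted sum of squares at most $p^2\Sigma$. Since $\sigma_\alpha\le2w_\alpha$,

$$\sum\dot w_\alpha^2/w_\alpha\le72p^2\Sigma .$$

The derivative $\dot w$ is linear in the variation. Let $\mathsf Mz$ be the part due to $z$, and $\varepsilon$ the part due to the $E_i^j$. Applied to each part separately, the last inequality gives the bound for $\varepsilon$ and

$$\sum(\mathsf Mz)_\alpha^2/w_\alpha\le(24p)^2\sum w_\alpha z_\alpha^2 .$$

It remains to show that $\mathsf M$ is symmetric and positive semidefinite. Let $\Psi(z)$ be the minimum of $J$ for the data $\sum_je^{jz_i}A_i^j$. Because $G$ is stationary, $\partial\Psi/\partial z_\alpha$ equals $w_\alpha-1$ computed for these data. So $\mathsf M$ is the Hessian of $\Psi$ at $0$.

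Let $z$ move on a segment, and join the minimizers at its ends by a curve $G^{1/2}e^{\tau Y}G^{1/2}$. Each $\ell_i$ is then a nonnegative combination of exponentials in $\tau$, so it is log-convex. The function $y\mapsto\Theta(e^y)$ is convex and increasing, and $\ln\det G$ is affine in $\tau$. Thus $J$ is convex along the curve, and so $\Psi$ is convex. ∎

**2.6. Theorem.** *Under each of the hypotheses (I), (II), (III) there are admissible weights for which $L\kappa\sqrt\nu$ is, respectively,*

$$O\Big(k\sqrt m\,\big(\tfrac nm\big)^{1/(32k^2+2)}\Big),\qquad O\Big(k\sqrt r\,\ln^{5/2}\tfrac{em}r\Big),\qquad O\Big(k\sqrt n\,\ln^{9/2}\tfrac{em}n\Big).$$

*The numbers $c,\nu,\kappa,L$ are bounded by a fixed polynomial in $k$ and $m$.*

**Proof.** A dot denotes differentiation in a direction $u$, in a parallel frame, and $\|u\|$ means $\|u\|_{H^0}$. In each case the data are $C^1$, so the weights are $C^1$ by Lemma 2.4. We will always have $p\le\lambda$, and therefore $p/\lambda\le S$. This also gives $\kappa^2\nu\ge1$ for the constants below. When $p=\ln(e\lambda)$, we have in addition $S\le ep/\lambda$.

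*Case (I).* Take

$$d=n,\qquad p=\frac1{16k^2},\qquad A_\alpha=H_\alpha,\qquad w_\alpha=1+\sigma_\alpha,\qquad c=1.$$

By (8) we may take $\nu=2m$, and $\|u\|_\alpha\le\sqrt S\|u\|$. Self-concordance allows $e_\alpha=2k\|u\|_\alpha$ in Lemma 2.4, and then $\sum\sigma_\alpha e_\alpha^2\le4k^2\|u\|^2$. Since $\dot w_\alpha=\sigma_\alpha\pi_\alpha y_\alpha$, inequalities (6) and (10) give

$$\sum\frac{\dot w_\alpha^2}{w_\alpha}\le p\sum\sigma_\alpha\pi_\alpha y_\alpha^2\le4pk^2\|u\|^2=\frac14\|u\|^2.$$

Hence $|\sum\dot w_\alpha a_\alpha(v)|\le\frac12\|u\|\|v\|$. By (4), condition (2) holds with $L=1$.

Lemma 2.4 also gives

$$\frac{|\dot w_\alpha|}{w_\alpha}\le p(\|Y\|+e_\alpha)\le2k\sqrt{p/\lambda}\,\|u\|+2k\sqrt S\|u\|\le4k\sqrt S\|u\|.$$

Now

$$\nabla_uH^t=t\nabla_u\operatorname{Hess}f+c\nabla_u\operatorname{Hess}b+\sum w_\alpha\nabla_uH_\alpha+\sum\dot w_\alpha H_\alpha.\tag{14}$$

On $(v,v)$, the first and third terms are each at most $2k\sqrt S\|u\|_{H^t}\|v\|_{H^t}^2$ in absolute value. The second vanishes. So (1) holds with $\kappa=8k\sqrt S$. Finally $\sqrt S\le(n/m)^{1/(32k^2+2)}$.

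*Case (II).* Write $f_\alpha=c_\alpha^T\varphi$, where $\varphi=(\varphi_1,\dots,\varphi_r)$ is the given basis. The vectors $c_\alpha$ span $\mathbb R^r$. Take

$$d=r,\qquad p=\ln(em/r),\qquad A_\alpha=A_\alpha^2=c_\alpha c_\alpha^T/f_\alpha^2,\qquad c=1.$$

The weights (11) are $w_\alpha=1+2\sigma_\alpha$, so $\nu=3m$.

Evaluate (8) on the vectors $d\varphi(u)$ and $\operatorname{Hess}\varphi(u,u)$ of $\mathbb R^r$. This gives

$$a_\alpha(u)^2\le S\sum_jw_ja_j(u)^2,\qquad Q_\alpha(u,u)^2\le S\sum_jw_jQ_j(u,u)^2.$$

The numbers $Q_j(u,u)$ are nonnegative, so the second inequality implies $\max_\alpha Q_\alpha(u,u)\le S\sum w_jQ_j(u,u)$. Thus again $\|u\|_\alpha\le\sqrt S\|u\|$.

We have $\dot A_\alpha=2a_\alpha(u)A_\alpha$. So Lemma 2.5 applies with $z_\alpha=a_\alpha(u)$ and $e_\alpha=0$. The last term of (4) is $\sum\mathsf M_{\alpha j}a_\alpha(v)a_j(u)$, a symmetric form between $0$ and $24pH^0$. Therefore (2) holds with $L=25p$.

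By (13), $|\dot w_\alpha|\le16p\sqrt S\|u\|w_\alpha$. Treating (14) as in case (I), we get $\kappa=(16p+4k)\sqrt S$. The stated bound follows from $mS\le epr$.

*Case (III).* Take $d=n$, $p=\ln(em/n)$ and $q=120p$, and put

$$R=q^2(1+\beta)^2\operatorname{Hess}b,\qquad c=mq^2(1+\beta)^2 .$$

Use the $2m$ forms given by

$$A_\alpha^0=R,\qquad A_\alpha^1=Q_\alpha,\qquad A_\alpha^2=q^{-2}a_\alpha\otimes a_\alpha,\qquad A_{m+\alpha}=A_{m+\alpha}^0=2R,$$

and the weights (11). Then $H^0=mR+\sum w_\alpha H_\alpha$. Since $w_\alpha\le1+2\sigma_\alpha$, we may take $\nu=3m+c\vartheta=O(mp^2k^2)$.

We first check that $1+\sigma_\alpha\le2w_\alpha$. The last $m$ forms are equal, so (8) gives $\sigma(2\operatorname{tr}(GR))\le1$. If $\ell_\alpha\le2\operatorname{tr}(GR)$, then $\sigma_\alpha\le1$. Otherwise $\operatorname{tr}(GD_\alpha)\ge\ell_\alpha/2$, and so $w_\alpha\ge1+\sigma_\alpha/2$. The inequality holds in both cases.

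Put $[u]_\alpha^2=\|u\|_\alpha^2+\|u\|_R^2$ and $[u]_{m+\alpha}=\|u\|_R$. Then $q^{-2}[u]_i^2\le A_i(u,u)\le2[u]_i^2$. Using $\sum(1+\sigma_i)=3m$, and then (8), we obtain

$$\sum_{i=1}^{2m}(1+\sigma_i)[u]_i^2\le3\|u\|^2,\qquad[u]_i\le q\sqrt{6S}\,\|u\|.\tag{15}$$

Let $T_\alpha=\nabla^3f_\alpha/(-f_\alpha)$. We have

$$\nabla_ua_\alpha=a_\alpha(u)a_\alpha+Q_\alpha(u,\cdot),\qquad\nabla_uQ_\alpha=a_\alpha(u)Q_\alpha+T_\alpha(u,\cdot,\cdot).$$

So the variation has the form required in Lemma 2.5, with $z_\alpha=a_\alpha(u)$ and

$$|E_\alpha^2(v,v)|=2q^{-2}|a_\alpha(v)Q_\alpha(u,v)|\le q^{-1}\|u\|_{Q_\alpha}A_\alpha(v,v),$$

$$|E_\alpha^1(v,v)|=|T_\alpha(u,v,v)|\le q^{-1}\big(\|u\|_R+\tfrac12\|u\|_{Q_\alpha}\big)A_\alpha(v,v),$$

$$|E_i^0(v,v)|\le2q^{-1}\|u\|_RA_i(v,v).$$

The second line uses compatibility, and the third uses the self-concordance of $b$. We may therefore take $e_i=4[u]_i/q$. By (12) and (15),

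$$\sum\frac{\varepsilon_\alpha^2}{w_\alpha}\le\frac{72\cdot48\,p^2}{q^2}\|u\|^2\le\frac14\|u\|^2.$$

In (4), the term with $\mathsf M$ goes into $K$, as in case (II), and the term with $\varepsilon$ goes into $E$. Thus (2) holds with $L=25p$.

It remains to estimate (14). Since $\bar e_i\le3[u]_i$, inequalities (13) and (15) give

$$|\dot w_\alpha|/w_\alpha\le4p\,(3\sqrt6\,q+\sqrt{27})\sqrt S\,\|u\|.$$

The formulas for $\nabla_ua_\alpha$ and $\nabla_uQ_\alpha$ give $|(\nabla_uH_\alpha)(v,v)|\le4[u]_\alpha[v]_\alpha^2$, and we have $\sum w_\alpha[v]_\alpha^2\le3\|v\|^2$. So the third term of (14) is at most $12\sqrt6\,q\sqrt S\|u\|\|v\|^2$. By (III) and (15), each of the first two terms is at most $2\sqrt{6S}\|u\|_{H^t}\|v\|_{H^t}^2$. Hence (1) holds with $\kappa=10^4p^2\sqrt S$. The stated bound follows from $mS\le epn$. ∎

## 3. Complexity analysis of the weighted logarithmic barrier algorithm

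Fix admissible weights, an accuracy $0<\epsilon\le V$ and any point $x_0\in F^0$. Put

$$\theta=\frac{\rho}{8L(\rho+\sqrt\nu)},\qquad\chi=1+\Delta\Big(\|db(x_0)\|_g+\max_\alpha\|a_\alpha(x_0)\|_g\Big).$$

We assume exact real arithmetic, and that the exponential map and parallel translation are available. The bounds $\Delta,V$ and the constants in the hypotheses are part of the input. The weights are computed only to relative accuracy $\theta/5$. A tilde marks a quantity formed with these approximate weights.

**3.1. Weighted barrier algorithm.**

1) Start with $x=x_0$, $t=0$ and $\zeta=\tilde\omega^0_{x_0}$.

2) Compute $N=-(\tilde H^t)^{-1}(\tilde\omega^t_x-\zeta)$. Move $x$ to $\exp_x(N/(2L))$, carrying $\zeta$ along by parallel translation.

3) Perform the one action below which applies, and return to 2) unless the algorithm has stopped.

- (a) If $t=0$ and $\kappa\Delta\|\zeta\|_g>\rho/(16L)$, multiply $\zeta$ by $1-\theta$.
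- (b) If $t=0$ and $\kappa\Delta\|\zeta\|_g\le\rho/(16L)$, set $\zeta=0$ and $t=\rho/(16L\kappa V)$.
- (c) If $0<t<4\nu/\epsilon$, multiply $t$ by $1+\theta$.
- (d) If $t\ge4\nu/\epsilon$, stop.

**3.2. Theorem.** *All iterates of Algorithm 3.1 lie in $F^0$. The algorithm stops at a point $x$ with $\sup_{F^0}f_0-f_0(x)\le\epsilon$ after at most*

$$4+\frac1\theta\ln\big(1600L\kappa^2(c+2\nu)\chi\big)+\frac2\theta\ln\frac{6400L\kappa^2\nu V}{\epsilon}$$

*Newton steps.*

**Proof.** Let $\delta=\theta/5$. Then $(1-\delta)H^t\preceq\tilde H^t\preceq(1+\delta)H^t$ and $\|\tilde\omega^t-\omega^t\|_{H^t}\le\delta\sqrt\nu$. We show by induction that

$$\|\omega^t_x-\zeta\|_{H^t}\le\rho$$

before every Newton step. This holds at the start, since $\delta\sqrt\nu\le\rho$. Whenever it holds,

$$\|N+(H^t)^{-1}(\omega^t_x-\zeta)\|_{H^t}\le\frac\delta{1-\delta}(\rho+\sqrt\nu)\le\frac\rho{20L}.$$

By Theorem 1.2, the new point is feasible and its residual is at most $\rho-\rho/(8L)$. It suffices to check that step 3) adds at most $\rho/(8L)$. Note that dual norms do not increase when $t$ increases.

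- Action (a) adds at most $\theta\|\zeta\|_{H^0}\le\theta(\rho+\sqrt\nu)=\rho/(8L)$.
- Action (b) adds at most $\|\zeta\|_{H^0}+t\|df\|_{H^0}$, which is at most $\rho/(8L)$ by (5).
- For action (c), we have $\omega^{(1+\theta)t}=\omega^t+\theta(\omega^t-\omega^0)$. So it adds at most $\theta(\rho+\sqrt\nu)=\rho/(8L)$.

The final accuracy now follows from Theorem 2.2.

Parallel translation preserves $\|\zeta\|_g$, and initially $\Delta\|\zeta\|_g\le(c+2\nu)\chi$. Action (a) therefore occurs at most $1+\theta^{-1}\ln(1600L\kappa^2(c+2\nu)\chi)$ times. Afterwards $t$ grows from $1/(1600L\kappa^2V)$ to $4\nu/\epsilon$ by factors $1+\theta\ge e^{\theta/2}$. Actions (b) and (d) occur once each. ∎

**3.3. Theorem.** *Let (P) satisfy 1)–3) of §2 on a complete Riemannian manifold of dimension $n$. Let $x_0\in F^0$ and $0<\epsilon\le V$, and put $\Lambda=\ln(2km\chi V/\epsilon)$. With the weights of Theorem 2.6, Algorithm 3.1 finds a strictly feasible $\epsilon$-optimal point in*

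$$O\Big(k\sqrt m\,\Big(\frac nm\Big)^{1/(32k^2+2)}\Lambda\Big)\quad\text{Newton steps under (I)},$$

$$O\Big(k\sqrt r\,\ln^{5/2}\Big(\frac{em}r\Big)\Lambda\Big)\quad\text{Newton steps under (II)},$$

$$O\Big((1+\beta)\sqrt{(1+\vartheta)n}\,\ln^{9/2}\Big(\frac{em}n\Big)\Lambda\Big)\quad\text{Newton steps under (III)}.$$

*If instead $b=0$, and $tf+\sum\phi_\alpha$ is $k$-self-concordant for all $t\ge0$, with $k\ge1$, then unit weights give $O(k\sqrt m\,\Lambda)$ Newton steps.*

*All implied constants are absolute. Each step uses the values and the first two derivatives of the functions at the current point only. Computing its weights takes $O(k^2\ln(2km))$ rounds of Lemma 2.3 under (I), and $O(\ln(2m)\ln(2km))$ rounds under (II) or (III).*

**Proof.** We have $1/\theta=8L(1+100\kappa\sqrt\nu)=O(L\kappa\sqrt\nu)$. The three bounds thus follow from Theorems 2.6 and 3.2. In the fourth case, unit weights are admissible with constants $(m,2k,1)$.

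Suppose $G$ is known up to a factor $e^{\pm\delta}$. By (6), the formula $1+\sigma_\alpha$ and formula (11) give the weights up to a factor $e^{\pm p_+\delta}$. So it suffices to use Lemma 2.3 with $\delta=\theta/(10p_+)$, which gives the stated numbers of rounds. ∎

**3.4. Examples.** In hyperbolic space of curvature $-1$, the function $\varphi=\cosh\operatorname{dist}(\cdot,y)$ satisfies $\operatorname{Hess}\varphi=\varphi g$ and $\|d\varphi\|_g\le\varphi$. Hence $|\nabla^3\varphi(u,v,v)|\le\|u\|_g\|v\|_\varphi^2$. Minimize such a function over an intersection of $m$ balls with nonempty interior, taking

$$f_\alpha=\cosh\operatorname{dist}(\cdot,y_\alpha)-\cosh R_\alpha,\qquad R_\alpha\le R_0 .$$

Since $g\preceq(\cosh R_0)Q_\alpha$, hypothesis (II) holds with $k=2+\sqrt{\cosh R_0}$. The $f_\alpha$ are affine in the coordinates of the hyperboloid model, so $r\le n+2$.

On a symmetric Hadamard manifold, let $b$ be the barrier for a ball constructed in [6]. Let $f$ and the $f_\alpha$ be, up to additive constants, squared distances to points of that ball. Their Hessians are at least $2g$, and their third derivatives are uniformly bounded on the ball. Also $\operatorname{Hess}b$ is at least a fixed positive multiple of $g$. So for $m\ge n$ hypothesis (III) holds, with $\beta$ and $\vartheta$ independent of $m$.

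In both examples the explicit dependence on the number of constraints becomes polylogarithmic.

**Remark.** Under (I) alone, the exponent of $m$ is below $1/2$ for each fixed $k$, but the gain is small when $k$ is large. We do not prove a bound of order $\sqrt n$ in that generality. If the subprograms obtained by deleting constraints can also be solved, Clarkson's randomized method [2] reduces the problem to $O(n\ln m)$ subprograms with $O(n^2)$ constraints each. That can beat the bound under (I) when $m$ is very large, but it needs information outside $F^0$.

Under (III), unit weights with $c=(1+\beta)^2$ give the factor $\sqrt m+k$. So the gain begins when $m$ exceeds $k^2n$ by a polylogarithmic factor. Curvature does not appear in the bounds, but it can force $k$ or $\vartheta$ to be large [4].
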